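# A sharp $K^{-1/4}$ barrier for monotone data-driven games with a privately estimated linear coupling constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly monotone Wasserstein distributionally robust games with private data and deterministic coupling constraints, Pantazis, Franci and Grammatico bound the equilibrium error linearly in the ambiguity radii. We show that the linear rate cannot extend to coupling constraints estimated from private data. We consider a quadratic resource-sharing game with a fixed number of agents and $K$ independent samples, split equally among them. Each agent may build any convex surrogate problem from its own cost and data. If the resulting game is monotone, its worst-case distance from the nominal variational equilibrium is at least of order $K^{-1/4}$, whereas pooled data give $K^{-1/2}$. For two agents, monotonicity is not needed. A softened robust game attains the bound, and the construction extends to strongly monotone Lipschitz games with polyhedral constraints and uncertain right-hand sides. In the resource-sharing game, three or more agents can recover $K^{-1/2}$ through a nonmonotone game. With a public random seed, and a weak sign condition in place of monotonicity, the optimal expected error is of order $K^{-1/3}$.

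## I. Introduction

Participants in energy and communication markets often share a resource whose availability each of them estimates from its own records. The usual target in such generalized Nash equilibrium (GNE) problems is the variational equilibrium, at which all agents face the same shadow price. It is natural to ask how accurately a game assembled from private estimates can reproduce this equilibrium.

Pantazis, Franci and Grammatico [1] study this question for uncertain costs. Each agent replaces its expected cost by the worst case over a Wasserstein ball centred at its own empirical distribution. The variational equilibria of this distributionally robust (DR) game are consistent [1, Theorem 3]. Under strong monotonicity, their error is linear in the radii with high probability [1, Corollary 2 and Remark 4]. The coupling constraints in [1] are deterministic, and uncertain ones are left for future research.

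Uncertain constraints have been treated through a common ambiguity set [2] or a single learned parameter [3]. Algorithms without multiplier exchange are developed in [4] for given constraints. Perturbing a shared constraint differently for each agent is known to change the structure of the GNE set [5]. Utility design treats known coupling constraints by adding state variables [6], and inconsistent information in finite allocation games [7].

The closest antecedent we know comes from frequency control. Decentralized integral control fails under unequal measurement biases [8], and a leaky integrator restores robustness at the cost of a steady-state offset [9]. This trade-off underlies our upper bounds, as do classical penalty methods [10]. These works analyze particular schemes. To our knowledge, no lower bound has been proved for all the games that the agents could build from their private estimates.

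We prove such a bound. The reformulations we allow are uncoupled in the sense of Hart and Mas-Colell [11]: an agent's problem depends on the other agents' decisions, but not on their costs or data. No smoothness or parametric form is imposed. The proof follows a long chain of statistically close instances, an idea borrowed from the contagion arguments of Rubinstein [12] and of Carlsson and van Damme [13].

### A. Main Contributions

Except in item 3, the results concern the resource-sharing game of Section II-B. The constants depend on the number of agents $N$, and sample sizes are equal unless stated otherwise.

1. For a coupling of stiffness $\omega\in[1,\infty]$, the minimax error of monotone private reformulations is
$$\Theta\big(\min\{\omega K^{-1/2},\,K^{-1/4}\}\big).$$
The case $\omega=\infty$ is an uncertain coupling constraint. Finite $\omega$ lies within the model of [1]. There the result shows that the order of [1, Corollary 2] is optimal for $\omega\le K^{1/4}$, and can be improved exactly to $K^{-1/4}$ beyond that. The lower bound needs only a sign condition, called alignment, which is automatic for two agents.
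2. For $\omega=\infty$ and arbitrary sample sizes $K_i$, the minimax error of aligned reformulations is $\Theta((\min_iK_i)^{-1/4})$. The lower bound persists when all agents but one know the true distribution.
3. Consider strongly monotone Lipschitz games with polyhedral constraints whose right-hand side is privately estimated within $\epsilon$. A penalized DR game adds only $O(\sqrt\epsilon)$ to the error caused by the costs. By item 1, monotone reformulations cannot improve this exponent.
4. Neither alignment nor independence can be dropped. Without alignment, $N\ge3$ agents attain $\Theta(K^{-1/2})$. With alignment and a public seed, the minimax expected error for $\omega=\infty$ is $\Theta(K^{-1/3})$.

The lower bounds concern games in which agents interact only through their decisions. They do not apply if the agents exchange their sample means or share an additional price variable.

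## II. Problem formulation

### A. Preliminaries

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the unit vectors and $\mathbf 1$ for their sum. A map $F$ is a *P-function* if $\max_i(F_i(x)-F_i(y))(x_i-y_i)>0$ whenever $x\ne y$. Its variational inequality (VI) on a box has at most one solution [14].

We use two elementary estimates. Let $F$ be $\mu$-strongly monotone on a convex set $X$, and let $x$ solve $\mathrm{VI}(X,F)$. If $x'\in X$ and $v^\top(z-x')\ge0$ for all $z\in X$, then $\mu\|x'-x\|^2\le(F(x')-v)^\top(x'-x)$. Hence
$$\|x'-x\|\le\|v-F(x')\|/\mu. \tag{1}$$

For $c,c'\in[1/4,3/4]$, the Kullback–Leibler divergence between the Bernoulli laws with these means is at most $16(c-c')^2/3$. Pinsker's inequality gives
$$d_{\rm TV}\big(\mathrm{Ber}(c)^{k},\mathrm{Ber}(c')^{k}\big)\le2\sqrt k\,|c-c'|. \tag{2}$$

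### B. A resource-sharing game with private data

Agent $i$ chooses $x_i\in X_i=[-3,3]$ and has a preferred consumption $\theta_i\in[1,2]$, known only to itself. Let $X=\prod_iX_i$ and $S(x)=\sum_jx_j$. The supply $\xi\in[0,1]$ has an unknown law $\mathbb P$ with mean $c$.

Agent $i$ holds a dataset $D_i$ of $K_i\ge1$ i.i.d. samples from $\mathbb P$, with empirical law $\hat{\mathbb P}_{K_i}$ and mean $\hat c_i$. The datasets are independent. We set $K=\sum_iK_i$ and $\underline K=\min_iK_i$.

In the game $\mathcal G_\infty$, agent $i$ minimizes $\frac12(x_i-\theta_i)^2$ subject to the shared constraint $S(x)\le\mathbb E_{\mathbb P}[\xi]$.

For $1\le\omega<\infty$, the game $\mathcal G_\omega$ has no shared constraint, and agent $i$ minimizes the expectation of
$$h_i(x,\xi)=\tfrac12(x_i-\theta_i)^2+\tfrac\omega2S(x)^2-\omega(x_i+4)\xi. \tag{3}$$
Up to terms free of $x_i$, the last two terms form the imbalance charge $\frac\omega2(S(x)-\xi)^2$.

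With the convention $1/\infty=0$, the unique variational equilibrium of $\mathcal G_\omega$ is
$$x_i^\star(\theta,c)=\theta_i-\lambda,\qquad\lambda=a\Big(\sum_j\theta_j-c\Big),\qquad a=\frac1{N+1/\omega}. \tag{4}$$
Here $1/(N+1)\le a\le1/N$ and $0<\lambda\le2$, so the local constraints are inactive. Inserting the pooled sample mean in (4) gives an expected error of at most $1/(2N\sqrt K)$ in each coordinate, for every $\omega$.

The smallest mean over the Wasserstein ball of radius $\epsilon_i$ around $\hat{\mathbb P}_{K_i}$ is $m_i=\max\{0,\hat c_i-\epsilon_i\}$. Since $x_i+4>0$, the DR game of [1] replaces $\xi$ by $m_i$ in (3). Its worst-case distributions do not depend on $x$, and its pseudogradient is 1-strongly monotone. Thus [1, Corollary 2] applies and bounds the error by
$$\omega\Big(\sum_i\big(\epsilon_i+d_W(\hat{\mathbb P}_{K_i},\mathbb P)\big)^2\Big)^{1/2}, \tag{5}$$
where $d_W$ is the 1-Wasserstein distance. For $\epsilon_i\le K_i^{-1/2}$, this is $O(\omega\underline K^{-1/2})$ in expectation.

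*Remark 1.* The direct extension to $\mathcal G_\infty$ lets agent $i$ impose its own robust constraint $S(x)\le m_i$. This extension is inconsistent. If $m_i>m_j$ for some $j$, the constraint of agent $i$ is slack at every GNE. Then $x_i=\theta_i$ and $|x_i-x_i^\star|=\lambda\ge1/2$. For atomless $\mathbb P$ and deterministic radii tending to zero, $m_1\ne m_2$ with probability tending to one as $\underline K\to\infty$. □

### C. Private reformulations

**Definition 1.** A *private reformulation* is a collection of rules, one per agent. The rule of agent $i$ maps $(\theta_i,D_i)$ to a best-response correspondence $B_i:X_{-i}\rightrightarrows X_i$ with closed graph and nonempty convex values. The rules may use independent private randomization, and may depend on $N$, $\omega$ and all sample sizes. The equilibrium set and the error are
$$\mathcal E=\{x\in X:\ x_i\in B_i(x_{-i})\ \ \forall i\},\qquad \operatorname{err}=\max_{x\in\mathcal E}\|x-x^\star(\theta,c)\|_\infty.$$

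The set $\mathcal E$ is compact, and it is nonempty by Kakutani's theorem. We assume that the errors and events below are measurable.

The definition covers the minimization over $X_i$ of any continuous surrogate cost that is convex in $x_i$. Subject to these properties, an agent may use any ambiguity set, data-dependent radius, penalty or regularizer. Private auxiliary variables, as in [1, Section IV], matter only through the best response they induce.

Agent $i$ *leans up* at $y\in X$ if $\max B_i(y_{-i})\ge y_i$. It *leans down* if $\min B_i(y_{-i})\le y_i$. At least one of these always holds, and both hold at an equilibrium. We identify up with $+1$ and down with $-1$.

**Definition 2.** The game $(B_i)_{i\in\mathcal N}$ is *aligned* if there are no $y\in X$ and $s\in\{\pm1\}^N$ such that every agent $i$ leans in direction $s_i$ at $y$, while
$$s_i(x_i-y_i)<0\qquad\text{for all }i\in\mathcal N\text{ and all }x\in\mathcal E.$$

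Alignment only excludes a profile at which every agent leans away from every equilibrium.

**Lemma 1.** *The game is aligned in each of the following cases.*

*(i) $N=2$.*

*(ii) $B_i(x_{-i})=\arg\min_{x_i\in X_i}J_i(x)$, where each $J_i$ is continuous and convex in $x_i$ on a neighbourhood of $X$, and the mapping $\prod_i\partial_{x_i}J_i$ is monotone on $X$ or is a single-valued P-function on $X$.*

*Proof:* See Appendix A. ∎

Multiplying $J_i$ by a positive number leaves $B_i$ unchanged. Case (ii) therefore includes weighted monotonicity, even with weights that depend on all the data.

We call a reformulation aligned, or monotone, if every game it produces has that property.

## III. Lower Bounds for Private Reformulations

In this section, an *instance* $(\theta,c)$ has supply law $\mathrm{Ber}(c)$. For a given instance, $\mathsf S_\delta$ denotes the event that the reformulated game is aligned and $\operatorname{err}\le\delta$.

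### A. The fourth-root barrier

The next lemma allows two accuracy levels, which we will need in Section V-B.

**Lemma 2.** *Let $0<\delta_0\le\delta$, let $M\ge1$ be an integer, and set*
$$t=6N\delta,\qquad\Delta=\frac t\omega+\frac{3\delta_0}{aM}.$$
*Suppose that $Mt\le1$, $M\Delta\le1/2$ and $\Delta\le1/(8\sqrt K)$. With $\vartheta_k=1+kt$ and $c_k=3/4-k\Delta$, define the instances*
$$I_k=(\vartheta_k\mathbf 1,c_k)\quad(0\le k\le M),\qquad I_{k,i}=(\vartheta_k\mathbf 1+te_i,c_k)\quad(0\le k<M,\ i\in\mathcal N).$$
*Then, for every private reformulation, at least one of the following holds:*

- *$\mathsf S_{\delta_0}$ fails with probability greater than $1/(8N)$ in $I_0$ or in $I_M$;*
- *$\mathsf S_\delta$ fails with probability greater than $1/(8N)$ in some $I_{k,i}$.*

*Proof:* Suppose that all these failure probabilities are at most $\beta=1/(8N)$.

*Step 1: a reference profile.* Draw a game $B^0=(B_j^0)_j$ from instance $I_0$. For each $i$, replace $B_i^0$ by an independent draw with parameter $\vartheta_1$ and supply mean $c_0$. The resulting game has the law prescribed by $I_{0,i}$. Let $q_i(B^0)$ be the conditional probability that it violates $\mathsf S_\delta$ for that instance.

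We have $\mathbb E\sum_iq_i\le1/8$, so $\sum_iq_i>1/4$ has probability at most $1/2$. Hence some realization $B^0$ satisfies both $\mathsf S_{\delta_0}$ and $\sum_iq_i\le1/4$. Fix it, and fix one of its equilibria $y$. From now on $y$ is deterministic, all leanings refer to $y$, and $\|y-x^\star(I_0)\|_\infty\le\delta_0$.

*Step 2: the position of the equilibria.* Since $1-aN=a/\omega$, formula (4) gives
$$x^\star(I_k)-x^\star(I_0)=ka\Big(\frac t\omega-\Delta\Big)\mathbf 1=-\frac{3\delta_0k}M\,\mathbf 1. \tag{6}$$
Passing from $I_k$ to $I_{k,i}$ raises $x_i^\star$ by $(1-a)t\ge6\delta$. It lowers every other coordinate by $at\ge4\delta$. In instance $I_{k,i}$, on $\mathsf S_\delta$, every $x\in\mathcal E$ therefore satisfies
$$x_i-y_i\ge6\delta-3\delta_0-\delta-\delta_0>0,\qquad x_j-y_j\le-4\delta+\delta+\delta_0<0\quad(j\ne i).$$
By the definition of alignment,
$$\text{in }I_{k,i},\ \ \mathsf S_\delta\text{ fails whenever }i\text{ leans down and all }j\ne i\text{ lean up.} \tag{7}$$

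*Step 3: propagation.* Let $p_{k,i}$ be the probability that agent $i$ leans down when its parameter is $\vartheta_{k+1}$ and the supply mean is $c_k$. We claim that
$$\sum_ip_{k,i}\le\tfrac14\qquad(0\le k<M). \tag{8}$$
Every fixed $B_j^0$ leans up, because $y$ is an equilibrium of $B^0$. Thus (7) gives $p_{0,i}\le q_i$, which proves (8) for $k=0$.

Suppose that (8) holds for $k-1$, where $1\le k\le M$. In instance $(\vartheta_k\mathbf 1,c_{k-1})$, all agents then lean up with probability at least $3/4$. By (2), changing the mean to $c_k$ changes this probability by at most $1/4$. Therefore
$$\text{in }I_k,\text{ all agents lean up with probability at least }\tfrac12. \tag{9}$$
If $k<M$, the correspondences of the agents $j\ne i$ have the same joint law in $I_{k,i}$ as in $I_k$. They are also independent of $B_i$. Hence (7) and (9) give $p_{k,i}/2\le\beta$. Summing over $i$ proves (8) for $k$.

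*Step 4: contradiction.* By (6), in instance $I_M$ and on $\mathsf S_{\delta_0}$, every $x\in\mathcal E$ satisfies $x_j-y_j\le-\delta_0$ for all $j$. So $\mathsf S_{\delta_0}$ fails whenever all agents lean up. By (9), this has probability at least $1/2>\beta$. ∎

In words, an agent who wants more than the others must be willing to take more, and it cannot detect a small fall in supply. Alternating these two changes leads to an instance in which all agents are willing to take more, although all should take less.

**Theorem 1.** *Let $\omega\in[1,\infty]$. For every private reformulation of $\mathcal G_\omega$, there is an instance in which, with probability at least $1/(8N)$, the reformulated game is not aligned or*
$$\operatorname{err}>\frac1{100N}\min\{\omega K^{-1/2},\,K^{-1/4}\}.$$

*Proof:* Let $\delta_0=\delta$ be the right-hand side. Put $\sigma=1/(8\sqrt K)$ and $M=\lceil6\delta/(a\sigma)\rceil$. Then $t=6N\delta$ satisfies
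$$t\le0.06,\qquad t/\omega\le\sigma/2,\qquad t^2\le0.03\,\sigma.$$
It follows that $\Delta\le\sigma$. Since $6\delta/a\le6(N+1)\delta\le3t/2$, we have $M\le3t/(2\sigma)+1$. Consequently,
$$Mt\le\frac{3t^2}{2\sigma}+t<1,\qquad M\Delta\le\frac{3t}2+\sigma<\frac12.$$
Lemma 2 now applies. ∎

The theorem also covers reformulations that are monotone only with high probability.

### B. Heterogeneous sample sizes

Theorem 1 involves the total number of samples. For an uncertain constraint, a single small dataset already forces the same exponent, with constants that depend more strongly on $N$.

**Theorem 2.** *Consider a private reformulation of $\mathcal G_\infty$ in which the rules of agents $2,\dots,N$ may also depend on $\mathbb P$. There is an instance in which, with probability at least $2^{-N-2}$, the reformulated game is not aligned or*
$$\operatorname{err}>\frac{K_1^{-1/4}}{20\,(6N)^N}.$$

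*Proof:* See Appendix B. ∎

## IV. Reformulations Attaining the Bounds

### A. The softened DR game

It suffices to apply the construction of [1] to a game whose stiffness has been capped.

**Proposition 1.** *Let $\omega\in[1,\infty]$, $\tau=\min\{\omega,\underline K^{1/4}\}$ and $0\le\epsilon_i\le K_i^{-1/2}$. The Wasserstein DR game built from $\mathcal G_\tau$ is a 1-strongly monotone private reformulation of $\mathcal G_\omega$. For all $\theta$ and $\mathbb P$, it satisfies*
$$\mathbb E[\operatorname{err}]\le3\sqrt N\,\min\{\omega\underline K^{-1/2},\,\underline K^{-1/4}\}.$$

*Proof:* The pseudogradient has components $x_i-\theta_i+\tau(S(x)-m_i)$ and Jacobian $I+\tau\mathbf 1\mathbf 1^\top$. By (1), its equilibrium is within $\tau\|m-c\mathbf 1\|$ of the equilibrium of $\mathcal G_\tau$. Since $|m_i-c|\le|\hat c_i-c|+\epsilon_i$, this distance has expectation at most $\frac32\tau\sqrt{N/\underline K}$.

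If $\tau<\omega$, then by (4) the equilibria of $\mathcal G_\tau$ and $\mathcal G_\omega$ differ in each coordinate by at most $2/(N\tau)\le1/\tau=\tau\underline K^{-1/2}$. Adding the two bounds proves the claim. ∎

The *minimax error* of a class of reformulations is the infimum, over that class, of $\sup_{\theta,\mathbb P}\mathbb E[\operatorname{err}]$. Lemma 1, Theorems 1 and 2, and Proposition 1 give the following result.

**Corollary 1.** *Consider the class of strongly monotone, of monotone, or of aligned private reformulations. If $N=2$, the class of all private reformulations may also be taken. Up to factors depending only on $N$, the minimax error is*

*(i) $\min\{\omega K^{-1/2},K^{-1/4}\}$ for $\omega\in[1,\infty]$ and equal sample sizes;*

*(ii) $\underline K^{-1/4}$ for $\omega=\infty$ and arbitrary sample sizes.*

Thus the factor $\omega$ in (5) is unavoidable for these classes up to $\omega\asymp K^{1/4}$, although it disappears when the data are pooled.

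### B. General games with affine coupling constraints

We now allow vector decisions and general costs. Let $\mathcal R_i$ be the Wasserstein robust costs of [1], $\mathcal F_K=\prod_i\partial_{x_i}\mathcal R_i$ their pseudo-subgradient, and $F_{\mathbb P}$ the nominal pseudogradient.

**Assumption 1.**

(i) Each $X_i$ is a polytope, and $\mathcal X=\{x\in X:Ax\le b\}$ is nonempty. The matrix $A=[A_1\ \cdots\ A_N]$ is known.

(ii) $F_{\mathbb P}$ is Lipschitz and $\mu$-strongly monotone on $X$.

(iii) Each $\mathcal R_i$ is continuous and convex in $x_i$ on a neighbourhood of $X$. Moreover, $\|v-F_{\mathbb P}(x)\|\le\sqrt{\rho_K}$ for all $x\in X$ and $v\in\mathcal F_K(x)$.

(iv) Agent $i$ holds an estimate $b^{(i)}$ with $\|b^{(i)}-b\|\le\epsilon$. □

The bound in (iii) is the conclusion of [1, Lemma 6], applied on $X$. For (iv), suppose that $b$ is the expectation of a 1-Lipschitz function of the uncertainty. Its empirical means then satisfy (iv) with $\epsilon=\max_i\epsilon_i$ whenever every ambiguity set contains the true law.

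Let $\phi(u)=\int_0^u\min\{1,\max\{v,0\}\}\,dv$ and $\Psi(u)=\int_0^u\phi$. For a common width $w>0$, agent $i$ minimizes over $X_i$ the cost
$$J_i(x)=\mathcal R_i(x)+w\sum_\ell\Psi\Big(\frac{(Ax-b^{(i)})_\ell}w\Big). \tag{10}$$

**Theorem 3.** *Let Assumption 1 hold, and let $x^\star$ solve $\mathrm{VI}(\mathcal X,F_{\mathbb P})$. There is a constant $C$, depending only on the nominal game, such that every Nash equilibrium $x$ of (10) satisfies*
$$\|x-x^\star\|\le\frac{\sqrt{\rho_K}}\mu+\frac{\|A\|_F\,\epsilon}{\mu w}+Cw.$$
*If $\mathcal F_K$ is $\mu_K$-strongly monotone on $X$ and $w^2\ge2\|A\|_F^2\,\epsilon/\mu_K$, then (10) is $\mu_K/2$-strongly monotone.*

*Proof:* See Appendix C. ∎

When $\mu_K$ is bounded away from zero, a width of order $\sqrt\epsilon$ gives a strongly monotone game with error $O(\sqrt{\rho_K}+\sqrt\epsilon)$. The true constraint is satisfied to the same order.

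In $\mathcal G_\infty$ we have $\rho_K=0$, and $\epsilon=O(\underline K^{-1/2})$ at any fixed confidence level. Theorem 1, with equal sample sizes, therefore shows that no monotone private reformulation can replace $\sqrt\epsilon$ by $o(\sqrt\epsilon)$ uniformly over these instances.

## V. The Roles of Alignment and Independence

### A. Nonmonotone reformulations with three or more agents

For $N\ge3$, agents can encode their data in the low-order digits of their decisions. Encodings of this kind are familiar from the theory of message spaces [15]. The construction below is compatible with convex costs and creates no additional equilibria.

**Proposition 2.** *Let $N\ge3$ and $\omega\in[1,\infty]$. There is a private reformulation of $\mathcal G_\omega$ with continuous costs, each strongly convex in the agent's own decision, that always has a unique equilibrium and satisfies $\mathbb E[\operatorname{err}]\le1/(N\sqrt K)$ for all $\theta$ and $\mathbb P$.*

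*Proof:* Put $\nu=1/(4N\sqrt K)$ and $\Lambda(u)=1+\sin(2\pi u/\nu)$. The costs will be $\frac12(x_i-r_i(x_{-i}))^2$ for continuous functions $r_i$ with values in $X_i$.

The *message* of agent $j\ge2$ is $(\lfloor\theta_j/\nu\rfloor,\lfloor\hat c_j/\nu\rfloor)$. It takes finitely many values. To each agent $j\ge2$ and each of its messages, assign a code $z_j\in[1,2]$ within $\nu$ of every compatible $\theta_j$. Choose all these finitely many codes to be linearly independent over the rationals. Since $N\ge3$, the vector $(z_j-z_2)_{j\ge3}$ then determines every message. Set
$$r_j(x_{-j})=z_j-\Lambda(x_1),\qquad j\ge2.$$

We define $r_1$ as a function of $(x_j-x_2)_{j\ge3}$. At each vector of code differences, agent 1 recovers the messages. It forms a number $\tilde c\in[0,1]$ within $\nu$ of the pooled mean $\hat c$, and computes
$$\tilde\lambda=a\Big(\theta_1+\sum_{j\ge2}z_j-\tilde c\Big)\in[0,2].$$
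There it lets $r_1$ be a number within $\nu$ of $\theta_1-\tilde\lambda$ such that $\Lambda(r_1)=\tilde\lambda$. Extend $r_1$ from this finite set to a continuous function with values in $X_1$.

At any equilibrium, $x_j-x_2=z_j-z_2$ for $j\ge3$. This determines $x_1$, and then $x_j=z_j-\tilde\lambda$ for $j\ge2$. Conversely, this profile is an equilibrium. Since $|\tilde\lambda-\lambda|\le\nu+|\hat c-c|/N$, we obtain $\operatorname{err}\le2\nu+|\hat c-c|/N$. Finally, $\mathbb E|\hat c-c|\le1/(2\sqrt K)$. ∎

The order $K^{-1/2}$ is optimal. By (2) and (4), two supply means in $[1/4,3/4]$ at distance $1/(8\sqrt K)$ give data laws within total variation $1/4$ and equilibria at distance $a/(8\sqrt K)$.

### B. Reformulations with a public seed

Suppose that all rules may also depend on a common random variable $U$, independent of the data and of the instance. Although $U$ carries no information about the game, it changes the exponent. The upper bound uses a randomly shifted common grid, as in replicable estimation [16].

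**Theorem 4.** *The minimax error $R$ of aligned private reformulations of $\mathcal G_\infty$ with a public seed satisfies*
$$\frac{K^{-1/3}}{960N^3}\le R\le4N^{3/2}\,\underline K^{-1/3}.$$

*Proof:* The upper bound is proved in Appendix D. For the lower bound, set
$$M=\lceil K^{1/6}\rceil,\qquad\delta=\frac1{6NM},\qquad\delta_0=\frac1{24NM^2}.$$
Then $t=1/M$ and $\Delta=1/(8M^3)$, so the conditions of Lemma 2 hold. Its instances do not depend on $U$. Apply the lemma conditionally on $U$, use Markov's inequality, and average over $U$. This gives
$$\frac{\mathbb E_{I_0}[\operatorname{err}]+\mathbb E_{I_M}[\operatorname{err}]}{\delta_0}+\sum_{k,i}\frac{\mathbb E_{I_{k,i}}[\operatorname{err}]}\delta\ge\frac1{8N}.$$
The coefficients of the expectations sum to
$$\frac2{\delta_0}+\frac{MN}\delta\le30N^2M^2\le120N^2K^{1/3}.$$
Hence one of these instances has expected error at least $K^{-1/3}/(960N^3)$. ∎

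The construction in Appendix D yields P-functions. We do not claim that monotone games attain the rate $K^{-1/3}$.

## VI. Conclusion

The linear dependence on the ambiguity radii established in [1] does not extend to monotone games with privately estimated coupling constraints. For affine constraints with uncertain right-hand sides, the optimal dependence is the square root. The same obstruction determines how far the sensitivity bound of [1] can be improved for stiff coupling costs. The optimal dependence on $N$, the rate for monotone games with a public seed, and the rate for nonlinear uncertain constraints remain open.

## Appendix

### A. Proofs of Section II

*Proof of Lemma 1:* Suppose that $y$ and $s$ violate alignment.

(i) After reflecting coordinates, we may assume that $s=(1,1)$. Each $B_i$ maps compact intervals onto compact intervals. Hence $H=B_1\circ B_2$ has a closed graph and nonempty interval values.

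We first observe that if $\max H(u)\ge u$, then some equilibrium has $x_1\ge u$. Indeed, the sets
$$\{v\in[u,3]:\max H(v)\ge v\},\qquad\{v\in[u,3]:\min H(v)\le v\}$$
are closed and cover $[u,3]$. They contain $u$ and $3$, respectively, so they intersect. A common point is a fixed point of $H$, and hence the first coordinate of an equilibrium. The same observation holds with the agents exchanged.

Choose $b_1\in B_1(y_2)$ and $b_2\in B_2(y_1)$ with $b_1\ge y_1$ and $b_2\ge y_2$. The interval $T=B_2([y_1,b_1])$ contains $b_2$.

If $y_2\in T$, then $y_2\in B_2(u)$ for some $u\in[y_1,b_1]$. Thus $b_1\in H(u)$, and some equilibrium has $x_1\ge u\ge y_1$.

If $y_2\notin T$, then $T$ lies above $y_2$. So does $B_2(b_1)\subseteq B_2(B_1(y_2))$, and some equilibrium has $x_2\ge y_2$. Both cases contradict the choice of $y$ and $s$.

(ii) Fix $x\in\mathcal E$. If $s_i=1$, then $y_i>x_i\ge-3$, and $J_i(\cdot,y_{-i})$ is nonincreasing on $[-3,y_i]$. Its left derivative at $y_i$ is therefore a nonpositive subgradient. The case $s_i=-1$ is symmetric. In both cases, some $v_i\in\partial_{x_i}J_i(y)$ satisfies $v_i(y_i-x_i)\le0$.

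Optimality of $x_i$ gives $u_i\in\partial_{x_i}J_i(x)$ with $u_i(y_i-x_i)\ge0$. Hence
$$(v_i-u_i)(y_i-x_i)\le0\qquad\text{for all }i.$$
This is impossible for a P-function. Under monotonicity, all these terms vanish. Since $y_i\ne x_i$, this forces $v_i=0$ for every $i$. Then $y\in\mathcal E$, which contradicts the strict inequalities in Definition 2. ∎

### B. Proofs of Section III

*Proof of Theorem 2:* Let $\delta$ be the stated bound. Suppose that $\mathsf S_\delta$ fails with probability at most $\beta=2^{-N-2}$ in every instance. Define
$$u_1=0,\qquad u_m=(6N)^{m-1}\delta\quad(2\le m\le N+1),\qquad t=u_{N+1}=K_1^{-1/4}/20.$$
Also define
$$\sigma=\frac1{8\sqrt{K_1}},\qquad M=\Big\lceil\frac{3N\delta}\sigma\Big\rceil,\qquad\vartheta_k=1+kt,\qquad c_k=\frac34-\frac{3N\delta k}M.$$
We have $3N\delta\le t\le1/20$ and $(M+1)t\le t^2/\sigma+2t<1$. Hence all the instances below are admissible, with supply means in $[1/4,3/4]$. Consecutive means differ by at most $\sigma$.

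For a vector of offsets $v$ with average $\bar v$, formula (4) gives
$$x_j^\star(\vartheta\mathbf 1+v,c_k)-x_j^\star(\mathbf 1,c_0)=v_j-\bar v+d_k,\qquad d_k=-\frac{3\delta k}M. \tag{11}$$

As in Step 1 of Lemma 2, draw a game from $(\mathbf 1,c_0)$ and redraw agent 1 with parameter $\vartheta_1$. Since $3\beta<1$, some realization of the first game satisfies $\mathsf S_\delta$ and has conditional failure probability at most $1/2$ after the redraw. Fix an equilibrium $y$ of this realization. All leanings refer to $y$.

Apply (11) with $v=te_1$ and $k=0$. It shows that the redrawn game violates $\mathsf S_\delta$ whenever agent 1 leans down. Call an agent *likely up* if it leans up with probability at least $1/2$. We have shown that agent 1, with parameter $\vartheta_1$, is likely up at mean $c_0$.

We next record a fact about any instance of the form (11).

$(*)$ *Let $L\subseteq\mathcal N$. Suppose that every $j\in L$ satisfies $v_j-\bar v+d_k<-2\delta$ and is likely up, except that agent 1 need only lean up with probability at least $1/4$. Suppose also that $v_j-\bar v>5\delta$ for all $j\notin L$. Then some agent outside $L$ is likely up. In particular, $L\ne\mathcal N$.*

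To see this, note that on $\mathsf S_\delta$ every equilibrium lies strictly below $y$ in the coordinates in $L$, and strictly above $y$ in the others. If the conclusion were false, then with probability at least $2^{-N-1}>\beta$ all agents in $L$ would lean up and all others would lean down, by independence. On that event $\mathsf S_\delta$ fails, which proves $(*)$.

Now let $1\le k\le M$, and suppose that agent 1, with parameter $\vartheta_k$, is likely up at $c_{k-1}$. By (2), it leans up at $c_k$ with probability at least $1/4$. We work at mean $c_k$, with offsets measured from $\vartheta_k$, and order the agents starting from $j_1=1$.

Given $j_1,\dots,j_m$ with $m<N$, assign them the offsets $u_1,\dots,u_m$. Assign $u_{m+1}$ to everyone else. Then
$$u_{m+1}/N\le\bar v\le(1-1/N)\,u_{m+1}.$$
Hence $v_j-\bar v\le-6\delta$ for the first $m$ agents, and $v_j-\bar v\ge6\delta$ for the others. By $(*)$, a new agent $j_{m+1}$ is likely up with offset $u_{m+1}$.

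Once all agents are ordered, take any agent $i$ and replace its offset by $t$, leaving the other offsets unchanged. Then $t/N\le\bar v\le t/N+u_N$. Since $t=6Nu_N$, we have $v_j-\bar v\le-5u_N$ for $j\ne i$, and $t-\bar v\ge5u_N$. So $(*)$ applies with $L=\mathcal N\setminus\{i\}$. Therefore every agent with parameter $\vartheta_{k+1}$ is likely up at $c_k$.

By induction, this holds for $k=M$. It contradicts $(*)$ with $\vartheta=\vartheta_{M+1}$, $v=0$ and $L=\mathcal N$, because $d_M=-3\delta$. ∎

### C. Proofs of Section IV

We use Yen's theorem [17]: for every matrix $W$ there is a constant $H$ such that the Euclidean projections of any point onto two nonempty polyhedra $\{Wx\le d\}$ and $\{Wx\le d'\}$ are within $H\|d-d'\|$ of each other.

*Proof of Theorem 3:* Apply $\phi$ componentwise. The pseudo-subgradient of (10) is $\mathcal F_K+P+E$, where
$$P(x)=A^\top\phi\Big(\frac{Ax-b}w\Big),\qquad E_i(x)=A_i^\top\Big[\phi\Big(\frac{Ax-b^{(i)}}w\Big)-\phi\Big(\frac{Ax-b}w\Big)\Big].$$
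The map $P$ is monotone. Both $\phi$ and $\phi'$ are 1-Lipschitz, and $\sum_i\|A_i\|^2\le\|A\|_F^2$. Hence $E$ and its Jacobian satisfy
$$\|E(x)\|\le\|A\|_F\,\epsilon/w,\qquad\|DE(x)\|\le\|A\|_F^2\,\epsilon/w^2.$$
The second bound proves the monotonicity statement.

Let $x_w$ solve $\mathrm{VI}(X,F_{\mathbb P}+P)$. The first bound and (1) give
$$\|x-x_w\|\le\big(\sqrt{\rho_K}+\|A\|_F\,\epsilon/w\big)/\mu.$$

It remains to bound $\|x_w-x^\star\|$. Put $v=(Ax_w-b)_+$ and $\lambda_w=\phi(v/w)$. Let $\lambda^\star\ge0$ be a multiplier of $Ax\le b$ at $x^\star$, which exists because the constraints are polyhedral. Adding the two VIs over $X$ and using monotonicity of $F_{\mathbb P}$ gives $(\lambda_w-\lambda^\star)^\top A(x_w-x^\star)\le0$. Feasibility and complementarity at $x^\star$ then yield
$$\lambda_w^\top v\le\lambda_w^\top A(x_w-x^\star)\le\lambda^{\star\top}A(x_w-x^\star)\le\lambda^{\star\top}v.$$
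Since $\phi(u)\ge u-\frac12$, it follows that $\|v\|\le w\|\lambda^\star+\frac12\mathbf 1\|$.

The pair $(x_w,\lambda_w)$ satisfies the Karush–Kuhn–Tucker conditions of the VI for $F_{\mathbb P}$ on $\{z\in X:Az\le b+v\}$. Choose $\gamma>0$ so that $z\mapsto z-\gamma F_{\mathbb P}(z)$ is a contraction on $X$, with factor $q<1$. The projection characterizations of $x_w$ and $x^\star$, together with Yen's theorem, give
$$\|x_w-x^\star\|\le q\|x_w-x^\star\|+H\|v\|.$$
The claim follows with $C=H\|\lambda^\star+\frac12\mathbf 1\|/(1-q)$. ∎

### D. Proofs of Section V

*Proof of the upper bound in Theorem 4:* Let $w=\underline K^{-1/3}$, let $U$ be uniform on $[0,w)$, and put $\Gamma=U+w\mathbb Z$. Define
$$\Phi(s;b)=\frac1w\max_{g\in\Gamma}\min\{g-b,\ s-g\}=\frac{s-b}{2w}-\frac1w\operatorname{dist}\Big(\frac{s+b}2,\Gamma\Big). \tag{12}$$
This function is continuous, nondecreasing in $s$, and $1/w$-Lipschitz in $b$. Agent $i$ uses the convex cost
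$$J_i(x)=\tfrac12(x_i-\theta_i)^2+\int_0^{S(x)}\Phi(s;\hat c_i)\,ds.$$

The pseudogradient $F_i(x)=x_i-\theta_i+\Phi(S(x);\hat c_i)$ is a P-function. Indeed, if $x\ne y$ and $S(x)\ge S(y)$, then some $i$ has $x_i>y_i$, and for this $i$ we have $F_i(x)>F_i(y)$. The game is therefore aligned and has a unique equilibrium $x$.

Consider first the game in which every $\hat c_i$ equals $c$. Let $s^0$ solve $s^0+N\Phi(s^0;c)=\sum_j\theta_j$, and set $\lambda^0=\Phi(s^0;c)$. By (4), $\lambda^0=\lambda-(s^0-c)/N$. By (12),
$$\lambda\le(s^0-c)\Big(\frac1{2w}+\frac1N\Big)\le\lambda+\frac12.$$
Hence $0\le s^0-c\le5w$, so $|\lambda^0-\lambda|\le5w/N$ and $-\frac12\le\lambda^0\le2$. The point $x^0=\theta-\lambda^0\mathbf 1$ thus lies in $X$ and is the equilibrium of this game, which is 1-strongly monotone.

Let $\zeta=\max_i|\hat c_i-c|$. By (1), $\|x-x^0\|\le\sqrt N\,\zeta/w$.

Moreover, $x=x^0$ whenever $\operatorname{dist}(c+w\lambda^0,\Gamma)>\zeta$. In that case, each number $g-b$ stays strictly on the same side of $w\lambda^0$ as $b$ moves from $c$ to $\hat c_i$. At $s=s^0$, a minimum in (12) that equals $w\lambda^0$ therefore remains equal to it, and a smaller one remains smaller. Thus $\Phi(s^0;\hat c_i)=\lambda^0$ for every $i$.

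It follows that $x\ne x^0$ requires $\operatorname{dist}(c+w\lambda,\Gamma)\le\zeta+5w^2/N$. Given the data, this event has probability at most $2\zeta/w+5w$. Since $\mathbb E\zeta^2\le N/(4\underline K)=Nw^3/4$ and $w\le1$,
$$\mathbb E[\operatorname{err}]\le\frac{5w}N+\sqrt N\Big(\frac{2\,\mathbb E\zeta^2}{w^2}+5\,\mathbb E\zeta\Big)\le\Big(\frac52+\frac{N^{3/2}}2+\frac{5N}2\Big)w\le4N^{3/2}w.\qquad∎$$
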